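# A Cheap Gradient Principle for Stochastic Computation Graphs with Discrete Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation differentiates a deterministic graph for the price of a few evaluations, and reparametrization extends this to continuous random nodes. For discrete nodes, existing guarantees for unbiased estimators lose a polynomial factor in the number $n$ of nodes, in either cost or variance. In this work, we reduce that factor to a polylogarithm. We consider graphs in which $D$ levels of categorical nodes are connected by smooth networks of bounded depth and spectral norm, with arbitrary skip connections. We give an exactly unbiased estimator that takes $O(D^5\log^3 n)$ passes. The total variance of its learning signal is bounded independently of $n$, the width of the networks and the number of categories. On the same class, any method that only queries the loss and its derivatives needs $\Omega(\sqrt n)$ queries.

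## 1 Introduction

Gradient-based learning scales because all partial derivatives of a program together cost about as much as the program itself. This is the *cheap gradient principle* (Baur & Strassen, 1983; Griewank & Walther, 2008). Schulman et al. (2015) showed that stochastic computation graphs (SCGs) also admit a cheap unbiased gradient estimator. At discrete nodes, however, it multiplies every score by the same noisy cost, so its variance grows with the number of nodes.

Weber et al. (2019) introduced values, baselines and critics for arbitrary SCGs, with general and efficient credit assignment as the goal. These objects are conditional expectations, which are expensive to compute and must usually be learned. Their work leaves open a question that goes back at least to Bengio et al. (2013): can credit be assigned to many discrete nodes with no bias, with variance independent of their number, and at roughly the cost of backpropagation?

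In this paper we show that it can, for graphs of bounded depth built from smooth layers of bounded norm. To our knowledge, no unbiased estimator for this class had an overhead guarantee subpolynomial in $n$, even with one stochastic level. The construction has two main ingredients. The first is a baseline whose advantages obey an exact backward recursion with bounded, complex importance weights. The second is an analogue of backpropagation for finite differences, obtained by extending the network to complex values with a threefold symmetry.

Section 2 defines the graphs and states the main results. Section 3 develops the recursion, section 4 estimates finite differences, and section 5 combines the two. Section 6 discusses applications and limits.

**Notation.** Norms are Euclidean for vectors and spectral for matrices. We write $e_v$ for a basis vector and $\mathrm i$ for the imaginary unit. The letter $c$ denotes positive absolute constants, and $C$ denotes constants depending only on the parameters $K,L$ below. Both may change from line to line. Partial derivatives hold all samples fixed.

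*Proofs are collected in the appendix.*

## 2 Gradient estimation for graphs with discrete nodes

**Score function estimator.** Take $n$ fair signs and let the loss be their sum divided by $\sqrt n$. The gradient with respect to the logits has norm $1/2$. The estimator of Williams (1992), with the best constant baseline, has total variance $(n-1)/4$.

**Local expectation estimator.** Summing over the values of each node reduces variance (Titsias & Lázaro-Gredilla, 2015; Tokui & Sato, 2016), but in general takes one evaluation per node. When logits are linear in their parents, Young (2022) computes such an estimator at the cost of backpropagation, and proves that its variance is at most that of the score function.

**Relaxations.** Continuous relaxations are cheap and biased (Maddison et al., 2017; Jang et al., 2017). They can also serve as control variates (Tucker et al., 2017; Grathwohl et al., 2018). Recent pathwise rules are exact for polynomial losses of a prescribed degree (He & Wu, 2026). Arya et al. (2026) derive many discrete estimators from couplings.

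### 2.1 Categorical computation graphs

**Definition 1 (Network).** A $(K,L)$-network with input $x$ has $N$ units divided into $L$ layers. Its pre-activations $u=u(x)$ satisfy
$$u=W\phi(u)+Ux+b .$$
Here $W_{jj'}=0$ unless $j'$ is in an earlier layer than $j$, and $\|W\|,\|U\|\le K$. The map $\phi$ acts coordinatewise, with $\phi_j\in C^3(\mathbb R)$ and $|\phi_j'|,|\phi_j''|,|\phi_j'''|\le K$.

**Definition 2 (Categorical graph).** A $(K,L)$-graph has $n$ stochastic nodes, divided into nonempty levels $\mathcal S_1,\dots,\mathcal S_D$. Node $v$ takes a one-hot value $x_v$, and $x=(x_v)_v$ is the input of a $(K,L)$-network. Disjoint sets of coordinates of $u(x)$ are designated as the logit vectors $a_v(x)$ and the scalar loss $f(x)$. The network has a path from $x_w$ to $a_v$ only if $w$ is in an earlier level than $v$. Given the earlier levels, the nodes of a level are drawn independently from $p_v(\cdot|x)=\operatorname{softmax}(a_v(x))$.

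The network treats all stochastic nodes as inputs, so $L$ only bounds the length of deterministic paths. The objective is $\mathcal J(\theta)=\mathbb E[f]$, where $\theta$ collects entries of $W,U,b$.

Let $S$ be the number of inputs, units and edges. A *pass* is $O(S)$ operations. Arithmetic, elementary functions, activations and their derivatives, and random draws have unit cost.

Alongside each $x_v$ we draw a conditionally independent spare value $x'_v\sim p_v(\cdot|x)$, which is not propagated forward. Let $x^{(v)}$ be $x$ with $x_v$ replaced by $x_v'$. The effects of this replacement are
$$d_v=f(x^{(v)})-f(x),\qquad r_{wv}=\frac{p_w(x_w|x^{(v)})}{p_w(x_w|x)}-1,\qquad r'_{wv}=\frac{p_w(x'_w|x^{(v)})}{p_w(x'_w|x)}-1 .$$
Both $r_{wv}$ and $r'_{wv}$ vanish unless $w$ is in a later level than $v$. Let $\beta,\kappa\ge1$ satisfy, for all $x,x'$,
$$\|d\|\le\beta,\qquad \|r-r'\|\le\beta,\qquad \max_v\sum_w r_{wv}^2\le\kappa^2 .$$

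**Theorem 1 (Cheap gradient principle).** *In every $(K,L)$-graph one can take $\beta,\kappa\le C$. Given $K,L,\kappa$, a randomized algorithm draws $x,x'$ and computes real numbers $A_1,\dots,A_n$ with the following properties.*

*(a) The estimator*
$$\hat G=\frac{\partial f}{\partial\theta}+\sum_v A_v\Big(\frac{\partial a_v}{\partial\theta}\Big)^{\!\top}(x_v-x_v')$$
*satisfies $\mathbb E[\hat G]=d\mathcal J/d\theta$.*

*(b) $\mathbb E\sum_v A_v^2\le\big(c\,\beta^2e^{\kappa^2}\big)^D$.*

*(c) The expected cost is at most $CD^5\log^3(2n)$ passes.*

If the Jacobian of $(a,f)$ with respect to $\theta$ has norm at most $\Gamma$, then $\mathbb E\|\hat G\|^2\le\Gamma^2(1+2\,\mathbb E\sum_vA_v^2)$. The factor $\Gamma$ is the usual scale factor of backpropagation, and $\Gamma\le C$ when $\theta=b$. The gradient with respect to all biases and logits can therefore be estimated to Euclidean error $\varepsilon\le1$ in $C^D\varepsilon^{-2}\log^3(2n)$ passes.

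The algorithm works with the individual units of the network. Access to the loss as a black box would not suffice.

**Theorem 2 (Black-box lower bound).** *There are absolute constants $K,L$ for which the following holds for all large $n$. Consider $(K,L)$-graphs with one level of $n$ fair binary nodes. Suppose an adaptive algorithm estimates the gradient with respect to the logits, with mean squared error at most $1/100$ on each such graph, by querying $f$ at real points. On some graph its expected number of queries is at least $cn$ if queries return values, and at least $c\sqrt n$ if they also return derivatives of all orders.*

This covers relaxations, control variates and learned critics that obtain their information from such queries, counting the queries used for training. By averaging, an unbiased estimator of this kind with $q$ queries and variance $\sigma^2$ has $q(1+\sigma^2)\ge c\sqrt n$.

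## 3 Value based methods

This section uses only the level structure of the graph and the bound $\kappa$.

### 3.1 Symmetric baselines

Let $\mathcal F_k$ be generated by the pairs $(x_v,x_v')$ in levels $1,\dots,k$, and let $V_k=\mathbb E[f|\mathcal F_k]$ be the value function.

**Definition 3 (Valid advantage).** For $v\in\mathcal S_k$, an integrable variable $A_v$ is *valid* if $\mathbb E[A_v|\mathcal F_k]=V_k-B_v$, where $B_v$ is unchanged when $x_v$ and $x_v'$ are exchanged.

The baseline $B_v$ may depend on $x_v$. Its contribution cancels by symmetry, as in two-sample estimators (Kool et al., 2019).

**Lemma 1.** *Let $v\in\mathcal S_k$ and let $A_v$ be valid. Let $g$ be an $\mathcal F_{k-1}$-measurable function of the outcome $o$ of $v$, with $\sum_op_v(o|x)g(o)=0$. Let $M$ depend only on $\mathcal F_{k-1}$ and the pairs in $\mathcal S_k\setminus\{v\}$. Then*
$$\mathbb E\big[M\,(g(x_v)-g(x_v'))A_v\,\big|\,\mathcal F_{k-1}\big]=\mathbb E\big[M\,g(x_v)V_k\,\big|\,\mathcal F_{k-1}\big].$$

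Taking $g$ to be the score and $M=1$ shows that any valid advantages satisfy theorem 1(a).

### 3.2 A baseline with bounded weights

For $v\in\mathcal S_k$, consider the polynomial
$$Q_v(z)=\mathbb E\Big[(f+zd_v)\prod_w(1+zr_{wv})\,\Big|\,\mathcal F_k\Big].$$
It interpolates between the value $Q_v(0)=V_k$ of the sampled outcome and the value $Q_v(1)$ of the spare one. For real $z$, the importance weight in this formula has no bound in terms of $\kappa$ alone. On the imaginary axis it does:
$$\prod_w|1+\mathrm i\tau r_{wv}|^2=\prod_w(1+\tau^2r_{wv}^2)\le e^{\kappa^2\tau^2}. \tag{1}$$
We therefore look for a symmetric baseline that can be evaluated on that axis.

**Lemma 2.** *Let $\tau\sim\mathcal N(0,1/(4\kappa^2))$ and $\rho(\tau)=\exp(\kappa^2/2-2\mathrm i\kappa^2\tau)$. Then $B_v=\mathbb E_\tau Q_v(\tfrac12+\mathrm i\tau)$ is real, is unchanged by exchanging $x_v$ and $x_v'$, and satisfies*
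$$V_k-B_v=-\mathbb E_\tau\big[\rho(\tau)\big(Q_v(\mathrm i\tau)-Q_v(0)\big)\big].$$

### 3.3 The advantage bootstrap

Draw $\tau$ as above and $t$ uniformly from $[0,1]$, independently of everything else. For $m\le D+1$, let $\tau^m_w$ equal $\tau$ in levels before $m$, equal $t\tau$ in level $m$, and vanish in later levels. Define
$$\Lambda^m_v=\prod_w(1+\mathrm i\tau_w^mr_{wv}),\qquad R^m_{wv}=\frac{r_{wv}-r'_{wv}}{1+\mathrm it\tau r_{wv}}\quad(w\in\mathcal S_m).$$
Write $A^m=(A_w)_{w\in\mathcal S_m}$. We treat the loss as level $D+1$, with $R^{D+1}=d^\top$ and $A^{D+1}=1$.

**Theorem 3 (Advantage bootstrap).** *If $A^{k+1},\dots,A^D$ are valid, then so is*
$$A_v=\operatorname{Im}\Big[\tau\rho(\tau)\sum_{m=k+1}^{D+1}\Lambda_v^m\,\big((R^m)^\top A^m\big)_v\Big],\qquad v\in\mathcal S_k. \tag{2}$$

Equation (2) has the form of backpropagation: the downstream signal is multiplied by a matrix of bounded norm and then by bounded weights. No node is sent a copy of the cost.

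The proof telescopes over levels, as in the performance difference lemma of Kakade & Langford (2002). Shekhovtsov et al. (2020) linearize a similar difference of products and obtain a biased recursion. The closest earlier result is that of Chung (2023), who uses a random interpolation point and real importance weights to obtain an unbiased recursion. It applies to Bernoulli layers joined by linear maps, and its scaling with width is studied experimentally.

## 4 Gradient-based methods

Evaluating (2) directly takes $n$ passes, because $d$, $r$ and $r'$ involve a separate finite change for each node. We now estimate all these changes together.

### 4.1 Response matrices

**Definition 4 (Response matrix).** A $(K,L)$-*response network* is a $(K,L)$-network of the form $s=W\psi(s)+Tz$, with input $z\in\mathbb R^n$ and $\psi(0)=0$. Its *response matrix* $\Delta$ has columns $s(e_1),\dots,s(e_n)$.

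For our graph, take
$$\psi_j(s)=\phi_j(u_j+s)-\phi_j(u_j),\qquad Te_v=U(x^{(v)}-x). \tag{3}$$
The vectors $x^{(v)}-x$ have disjoint supports, so $\|T\|\le\sqrt2K$. Column $v$ of $\Delta$ is $u(x^{(v)})-u(x)$.

**Theorem 4 (Backpropagation for finite differences).** *Every $(K,L)$-response matrix has $\|\Delta\|\le C$. For each $\varepsilon\in(0,1]$ there is a random real matrix $\hat\Delta$ such that, for all $\lambda\in\mathbb R^N$ and all $v$,*
$$\mathbb E\hat\Delta=\Delta,\qquad \mathbb E\|(\hat\Delta-\Delta)^\top\lambda\|^2\le\varepsilon^2\|\lambda\|^2,\qquad \mathbb E\|(\hat\Delta-\Delta)e_v\|^2\le\varepsilon^2 .$$
*The vector $\hat\Delta^\top\lambda$ can be computed in $C\varepsilon^{-2}\log^2(2n)$ passes. Row $j$ of $\hat\Delta$ depends only on the part of the network feeding unit $j$, and on random choices independent of the network.*

We call $\hat\Delta$ a *sketch* of accuracy $\varepsilon$.

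### 4.2 The complex lift

A natural plan is to perturb a random fraction $\delta$ of the inputs at once and backpropagate to each of them. The perturbations interfere, however. A unit computing $n^{-1/2}\sum_vz_v^2$ moves by about $\delta\sqrt n$, even if the perturbations have random signs.

We remove this drift by extending each activation to the complex plane:
$$\Psi(\varrho e^{\mathrm i\vartheta})=\frac{\psi(\varrho)-\psi(-\varrho)}2\,e^{\mathrm i\vartheta}+\frac{\psi(\varrho)+\psi(-\varrho)}2\,e^{-2\mathrm i\vartheta}.$$
The extension is not holomorphic. For example, $s^2$ becomes $\bar z^2$. We identify $\mathbb C$ with $\mathbb R^2$, use the real inner product $\langle\cdot,\cdot\rangle$, and denote real Jacobians by primes.

**Lemma 3.** *We have $\Psi=\psi$ on $\mathbb R$, and $\Psi(\omega z)=\omega\Psi(z)$ whenever $\omega^3=1$. The maps $\Psi,\Psi',\Psi''$ are $cK$-Lipschitz.*

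From now on $s(z)$ solves $s=W\Psi(s)+Tz$ for $z\in\mathbb C^n$. It agrees with the original network on real inputs, and $s(\omega z)=\omega s(z)$. Its derivative in the real direction $e_v$, written $P_v(z)$, satisfies
$$P_v(z)=W\Psi'(s(z))P_v(z)+Te_v. \tag{4}$$

Fix $t\in(0,1]$. We say that $z$ has *density* $\delta$ if its coordinates are independent, each equal to $0$ with probability $1-\delta$ and otherwise to $t$ times a uniform cube root of unity. By symmetry, every unit then has mean zero. Let $z^{v\to\xi}$ denote $z$ with coordinate $v$ set to $\xi$.

**Lemma 4 (Interference bound).** *Let $z$ have density $\delta$. For $\xi\in[0,1]$ put $H_v(\xi)=P_v(z^{v\to\xi})-P_v(\xi e_v)$. Then, for all $\lambda\in\mathbb C^N$ and all $v$,*
$$\sum_v\mathbb E\langle\lambda,H_v(\xi)\rangle^2\le C\delta\|\lambda\|^2,\qquad \mathbb E\|H_v(\xi)\|^2\le C\delta .$$

Subsampling multiplies second moments by $1/\delta$, which this bound offsets exactly. Theorem 4 follows by telescoping over $\delta=1,\frac12,\frac14,\dots$, in the manner of multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015). Random roots of unity and geometric subsampling are both familiar from streaming algorithms (Ganguly, 2004; Indyk & Woodruff, 2005).

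## 5 Combination of estimators

The algorithm samples $x,x'$ and evaluates (2) for $k=D,\dots,1$, with fresh $\tau,t$ at each level. It replaces $R^m$ and $\Lambda^m$ by independent unbiased estimates.

**Matrices.** After rescaling, the real and imaginary parts of $R^m$ are rows of the response matrix of a slightly deeper network. We sketch them with theorem 4.

**Weights.** The vector $X=\log\Lambda^m$ is a sum of a linear and a bilinear expression in such matrices. Sketches give independent unbiased samples $\hat X^{(1)},\hat X^{(2)},\dots$ of it. We exponentiate with the Poisson estimator (Beskos et al., 2006):
$$\hat\Lambda_v=\prod_{i=1}^{I}\big(1+\hat X^{(i)}_v/\mu\big),\qquad I\sim\operatorname{Poisson}(\mu). \tag{5}$$
For fixed $D$, a mean $\mu$ of order $\log n$ controls all $n$ weights together. Appendix A.4 gives the exact choices.

**A single level.** When $D=1$, no weights are needed. The choice $A_v=-\hat d_v/2$, with a sketch of accuracy $1$, is valid. It costs $C\log^2(2n)$ passes and has $\mathbb E\sum_vA_v^2\le\beta^2/2$.

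## 6 Applications

**Probabilistic modeling.** Definition 2 includes sigmoid belief networks, stochastic binary networks and hierarchies of categorical latents with deep decoders. It allows tanh, sigmoid, softplus and GELU activations, residual connections, and products of bounded signals. Data and additive continuous noise are handled by conditioning, since they act as biases. A loss that sums $m$ output units should be divided by $\sqrt m$, which rescales the gradient and the error equally.

**Multi-agent MDPs.** In a factored decision process with a known model, state components and actions form alternating levels. If the policies, dynamics and return are computed by a $(K,L)$-network, then at a fixed horizon the overhead of unbiased credit assignment is polylogarithmic in the number of agents.

**Limits.** The constants are large, and we make no claim about performance at practical widths. Bound (b) is exponential in $D$, as is the worst-case bound for reparametrized gradients, so it does not help with long autoregressive chains. It also contains $e^{\kappa^2}$, which is large when one node strongly changes the distribution of later ones. ReLU is not covered: applying it entrywise to a normalized Hadamard matrix gives a matrix of norm about $\sqrt n/2$, so the first assertion of theorem 4 fails.

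## 7 Conclusion

We have shown that, in smooth graphs of bounded depth and norm, the number of discrete nodes costs only a polylogarithmic factor in unbiased gradient estimation. No critic has to be learned, but the estimator must use the internal structure of the graph. It remains open whether the logarithms can be removed, and whether $e^{\kappa^2}$ can be replaced by a polynomial without introducing bias.

## A Proofs

### A.1 Computation lemmas

*Proof of lemma 3.* Setting $\vartheta=0,\pi$ gives $\Psi=\psi$ on $\mathbb R$. The symmetry follows from $\omega^{-2}=\omega$.

Fix $k\in\{1,2,3\}$ and subtract from $\psi$ its Taylor polynomial of degree $k-1$ at zero. The lift is linear and sends $s,s^2$ to $z,\bar z^2$, so this does not change the derivatives of $\Psi$ of order $k$. The odd and even parts $g$ of the remainder satisfy $|g^{(m)}(\varrho)|\le K\varrho^{k-m}$ for $0\le m\le k$.

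For $p\in\{1,-2\}$, the Cartesian derivatives of order $k$ of $g(\varrho)e^{\mathrm ip\vartheta}$ are bounded by $c\sum_{m\le k}|g^{(m)}(\varrho)|\varrho^{m-k}\le cK$ away from zero. For $k=3$, the same formula shows that the derivatives of order $m\le2$ of the lifted remainder are $O(\varrho^{3-m})$. Hence $\Psi$ is $C^2$ at zero as well, and the Lipschitz bounds follow. ∎

Call a family $(y_v)_{v\le n}$ in $\mathbb C^N$ *bounded* if $\sum_v\langle\lambda,y_v\rangle^2\le C\|\lambda\|^2$ for all $\lambda\in\mathbb C^N$. This implies $\|y_v\|^2\le C$ for each $v$, and $\sum_v|y_{vj}|^2\le C$ for each unit $j$. We repeatedly use Cauchy–Schwarz in the following form:
$$|Z_{vj}|\le\alpha_{vj}|y_{vj}|\ \text{ for all }j\quad\Longrightarrow\quad\langle\nu,Z_v\rangle^2\le\|y_v\|^2\sum_j|\nu_j|^2\alpha_{vj}^2. \tag{6}$$

**Lemma 5.** *Let $z,z^1,\dots,z^n\in\mathbb C^n$ have coordinates of modulus at most $1$, and let $z^v$ agree with $z$ outside coordinate $v$. Then the families $(s(z^v)-s(z))_v$ and $(P_v(z^v))_v$ are bounded.*

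*Proof.* Let $y_v$ be either family. By lemma 3 and (4),
$$y_v=W\big(\Psi'(s(z))y_v+Z_v\big)+\zeta_vTe_v,$$
where $|\zeta_v|\le2$ and $|Z_{vj}|\le C|s_j(z^v)-s_j(z)|\,|y_{vj}|$.

We prove the claim for both families restricted to the first $l$ layers, by induction from $l=0$. If $\lambda$ is supported on the first $l+1$ layers, then $\nu=W^\top\lambda$ is supported on the first $l$, and
$$\langle\lambda,y_v\rangle=\langle\Psi'(s(z))^\top\nu,y_v\rangle+\langle\nu,Z_v\rangle+\langle\lambda,\zeta_vTe_v\rangle .$$
For each term, the sum of squares over $v$ is at most $C\|\lambda\|^2$. For the first, this is the induction hypothesis. For the second, use (6) and the two consequences of boundedness on the first $l$ layers. For the third, use $\|T\|\le K$. ∎

Taking $z=0$ and $z^v=e_v$ gives $\|\Delta\|\le C$.

Call a real matrix *admissible* if it consists of rows of the response matrix of a $(C,C)$-response network of size $O(S)$. A complex matrix is admissible if its real and imaginary parts are. Admissible matrices have norm at most $C$, and hence entries at most $C$.

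**Lemma 6.** *Admissibility is preserved, with new constants, by each of the following operations:*

1. *stacking two matrices;*
2. *$\Delta\mapsto M\chi(\Delta)$, where $\|M\|\le C$, $M$ has $O(S)$ rows and nonzero entries, and $\chi$ applies to row $j$ a function $\chi_j$ with $\chi_j(0)=0$ and first three derivatives bounded by $C$;*
3. *taking the entrywise product of two matrices.*

*Proof.* For 1, place the networks side by side. For 2, duplicate the relevant units, give the copies the activations $\chi_j$, and add a layer that reads them through $M$. A fixed function that is smooth near a compact interval containing $0$ and all the entries is also allowed, since we may multiply it by a smooth cutoff. Thus 3 follows from $4ab=(a+b)^2-(a-b)^2$. ∎

### A.2 Proofs of results for value-based methods

*Proof of lemma 1.* Conditioning on $\mathcal F_k$ replaces $A_v$ by $V_k-B_v$. Now condition on $\mathcal F_{k-1}$ and the other pairs of level $k$. Then $x_v,x_v'$ are independent and identically distributed. The product $(g(x_v)-g(x_v'))B_v$ is antisymmetric, so it has mean zero. The product $g(x_v')V_k$ has mean zero because $V_k$ does not depend on $x_v'$. ∎

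*Proof of lemma 2.* Writing out the expectation over the levels after $k$ gives
$$Q_v(z)=\sum_{x_{>k}}\big[(1-z)f(x)+zf(x^{(v)})\big]\prod_{w\in\mathcal S_{>k}}\big[(1-z)p_w(x_w|x)+zp_w(x_w|x^{(v)})\big].$$
So $Q_v$ has real coefficients, and exchanging $x_v$ with $x_v'$ turns it into $Q_v(1-z)$. Since $\tau$ and $-\tau$ have the same law, $B_v$ is real and symmetric.

The Gaussian moment generating function gives, for every real $\alpha$,
$$\mathbb E\,e^{\alpha(1/2+\mathrm i\tau)}=e^{\alpha/2-\alpha^2/(8\kappa^2)}=\mathbb E\big[\rho(\tau)e^{\mathrm i\alpha\tau}\big].$$
Differentiating at $\alpha=0$ shows that $\mathbb E\,Q(\frac12+\mathrm i\tau)=\mathbb E[\rho(\tau)Q(\mathrm i\tau)]$ for every polynomial $Q$. Apply this to $Q_v-Q_v(0)$. ∎

*Proof of theorem 3.* Fix $\tau$ and put $z=\mathrm i\tau$. Let $\Pi_m$ be the product of $1+zr_{wv}$ over levels up to $m$, so that $\Pi_k=1$ and $\Pi_D=\Lambda_v^{D+1}$. Since $V_D=f$ and $V_{m-1}=\mathbb E[V_m|\mathcal F_{m-1}]$,
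$$Q_v(z)-Q_v(0)=z\,\mathbb E[\Pi_Dd_v|\mathcal F_k]+\sum_{m=k+1}^D\mathbb E[(\Pi_m-\Pi_{m-1})V_m|\mathcal F_k].$$
By the fundamental theorem of calculus,
$$\Pi_m-\Pi_{m-1}=z\int_0^1\sum_{w\in\mathcal S_m}M_wr_{wv}\,dt,\qquad M_w=\Pi_{m-1}\prod_{w'\in\mathcal S_m\setminus\{w\}}(1+tzr_{w'v}).$$
Apply lemma 1 at node $w$, with $M=M_w$ and $g(o)=p_w(o|x^{(v)})/p_w(o|x)-1$. Inside the expectation, it replaces $M_wr_{wv}V_m$ by
$$M_w(r_{wv}-r'_{wv})A_w=\Lambda_v^mR^m_{wv}A_w .$$
Therefore
$$Q_v(\mathrm i\tau)-Q_v(0)=\mathrm i\tau\,\mathbb E\Big[\sum_{m=k+1}^{D+1}\Lambda_v^m\big((R^m)^\top A^m\big)_v\,\Big|\,\mathcal F_k,\tau\Big].$$
Substitute this into lemma 2 and take real parts. ∎

### A.3 Proofs of results for gradient-based methods

*Proof of lemma 4.* Write $s=s(z)$. We first show that, for each unit $j$,
$$\mathbb E|s_j|^2\le\sum_v\mathbb E|s_j-s_j(z^{v\to0})|^2\le C\delta. \tag{7}$$
Since $z$ and $\omega z$ have the same law, $\mathbb Es_j=0$. The first inequality is then the Efron–Stein inequality: if $F$ is a function of independent variables and $F_v$ does not depend on the $v$-th, then $\operatorname{Var}F\le\sum_v\mathbb E|F-F_v|^2$ (Boucheron et al., 2013, theorem 3.1). By independence, the middle sum equals
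$$\delta\,\mathbb E\sum_v|s_j(z^{v\to t\omega})-s_j(z^{v\to0})|^2,$$
with $\omega$ an independent uniform cube root of unity. Two applications of lemma 5, with base point $z$, bound this by $C\delta$.

We now prove both assertions on the first $l$ layers, uniformly in $\xi$, by induction from $l=0$. Put $s^v=s(z^{v\to\xi})$, $\sigma^v=s(\xi e_v)$, $\hat P_v=P_v(z^{v\to\xi})$, and
$$m^v=s^v-s-\sigma^v=s(z^{v\to0})-s+\int_0^\xi H_v(\xi')\,d\xi'.$$
For $j$ in the first $l$ layers, (7) and the induction hypothesis with $\lambda=e_j,\mathrm ie_j$ give
$$\sum_v\mathbb E|m_j^v|^2\le C\delta. \tag{8}$$

*Second assertion.* By (4),
$$H_v=W\big[\Psi'(s^v)H_v+\big(\Psi'(s^v)-\Psi'(\sigma^v)\big)P_v(\xi e_v)\big].$$
The vector $P_v(\xi e_v)$ is deterministic and has norm at most $C$. On the first $l$ layers, $\mathbb E|s_j^v-\sigma_j^v|^2\le C\delta$ by (7) and (8). So $\mathbb E\|H_v\|^2\le C\delta$ on the first $l+1$ layers.

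*First assertion.* Write the same identity as
$$H_v=W\Big[\Psi'(0)H_v+\big(\Psi'(\sigma^v)-\Psi'(0)\big)H_v+\big(\Psi'(s)-\Psi'(0)\big)\hat P_v+M^v\hat P_v\Big],$$
where $M^v=\Psi'(s^v)-\Psi'(\sigma^v)-\Psi'(s)+\Psi'(0)$. By lemma 3, its block at unit $j$ satisfies $\|M_j^v\|\le C(|m_j^v|+|s_j||\sigma_j^v|)$. By lemma 5, the families $(\sigma^v)_v$ and $(\hat P_v)_v$ are bounded for every value of $z$.

Let $\lambda$ be supported on the first $l+1$ layers, and put $\nu=W^\top\lambda$. Pair $\nu$ with each of the four terms in the bracket, square, sum over $v$ and take expectations. Only the first $l$ layers are involved.

1. The first term gives at most $C\delta\|\nu\|^2$, by the induction hypothesis for the deterministic vector $\Psi'(0)^\top\nu$.
2. By (6), the second gives at most $C\sum_{v,j}|\nu_j|^2|\sigma_j^v|^2\,\mathbb E\|H_v\|^2\le C\delta\|\nu\|^2$.
3. In the third, the vector $(\Psi'(s)-\Psi'(0))^\top\nu$ does not depend on $v$. Boundedness of $(\hat P_v)$ and (7) give at most $C\sum_j|\nu_j|^2\,\mathbb E|s_j|^2\le C\delta\|\nu\|^2$.
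4. By (6), (7) and (8), the fourth gives at most $C\sum_j|\nu_j|^2\sum_v\mathbb E\|M_j^v\|^2\le C\delta\|\nu\|^2$.

Since $\|\nu\|\le K\|\lambda\|$, the induction is complete. ∎

*Proof of theorem 4.* The norm bound was proved after lemma 5. Let $t$ be uniform on $[0,1]$, so that $\Delta e_v=\mathbb E\,P_v(te_v)$.

When $z_v=t\omega$, define $\Phi_v(z)=\operatorname{Re}P_v(\bar\omega z)$. The symmetry of $s$ gives, for real $\lambda$,
$$\langle\lambda,\Phi_v(z)\rangle=\langle s'(z)^\top(\omega\lambda),\,\omega e_v\rangle .$$
So one forward pass and three backward passes compute these numbers for all $v$ with $z_v\ne0$.

If $z$ has density $\delta$, then conditionally on $z_v=t\omega$ the vector $\bar\omega z$ has the law of $z^{v\to t}$. Put $F_v(\delta)=\mathbb E\operatorname{Re}P_v(z^{v\to t})$ and $l^*=\lceil\log_2n\rceil$. We add the following independent matrices, each using its own $t$.

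- *Coarse term.* Draw $z$ of density $1$. Column $v$ is $\Phi_v(z)$, with mean $F_v(1)$.
- *One correction for each $\delta=2^{-1},\dots,2^{-l^*}$.* Draw $z$ of density $2\delta$, and obtain $\tilde z$ by zeroing each coordinate independently with probability $1/2$. Column $v$ is $\delta^{-1}(\Phi_v(\tilde z)-\Phi_v(z))$ if $\tilde z_v\neq0$, and zero otherwise. Its mean is $F_v(\delta)-F_v(2\delta)$.
- *Final correction.* Draw $z$ of density $2^{-l^*}$ and one uniform index $v$. Column $v$ is $-n\operatorname{Re}H_v(t)$, and the other columns vanish. For each $v$, column $v$ has mean $\Delta e_v-F_v(2^{-l^*})$.

The means sum to $\Delta$, and each term costs $O(1)$ passes.

Each term $Z$ satisfies $\mathbb E\|Z^\top\lambda\|^2\le C\|\lambda\|^2$ and $\mathbb E\|Ze_v\|^2\le C$. For the coarse term this is lemma 5. For a correction, subtract $P_v(te_v)$ from both copies of $\Phi_v$ and apply lemma 4, which gives the factor $\delta\cdot\delta^{-2}\cdot C\delta$. For the final term the factor is $n^{-1}\cdot n^2\cdot C2^{-l^*}\le C$.

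The sum therefore has both variances bounded with constant $C(l^*+2)$. Averaging $\lceil C(l^*+2)/\varepsilon^2\rceil$ independent copies gives the stated accuracy and cost. Row $j$ involves only derivatives of $s_j$, which proves the last assertion. ∎

### A.4 Proof of theorem 1

**Admissibility.** Fix $x,x'$ and let $\Delta$ be the response matrix of (3). Its loss row is $d^\top$. Let $\Delta_w$ be its block for the logits of $w$, and write $p_w=p_w(\cdot|x)$. With functions acting entrywise, define
$$Y_w=e^{\Delta_w}-1,\qquad q_w=\frac1{1+p_w^\top Y_w}-1,\qquad y_w=(x_w-p_w)^\top Y_w .$$
The entries of $1+p_w^\top Y_w$ lie in $[e^{-C},e^C]$. The linear maps used here are block diagonal, with norm at most $\sqrt2$. By lemma 6, the matrices $Y,q,y$ are admissible.

The softmax formula gives $r_{wv}=y_{wv}(1+q_{wv})$, and likewise for $r'$ with $x_w'$ in place of $x_w$. So $r$ and $r'$ are admissible, and we may take $\beta,\kappa\le C$.

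For real $\sigma$, put
$$\chi_\sigma(s)=\frac1{1+\mathrm i\sigma s}-1,\qquad\tilde\chi_\sigma(s)=\mathrm i\sigma\int_0^1\chi_\sigma(\xi s)\,d\xi .$$
Both vanish at zero. For $|\sigma|\le|\tau|$, their first three derivatives are bounded by $c(1+|\tau|)^4$. For $m\le D$ we have
$$R^m_{wv}=(r_{wv}-r_{wv}')\big(1+\chi_{t\tau}(r_{wv})\big),$$
so $(1+|\tau|)^{-4}R^m$ is admissible. Since $|\chi_{t\tau}(s)|\le|\tau||s|$, the argument of (6) gives
$$\|R^m\|\le\beta(1+\kappa|\tau|). \tag{9}$$
Here we used that the columns of $r$ have norm at most $\kappa$ and the rows of $r-r'$ have norm at most $\beta$. Bound (9) also holds for $m=D+1$.

Theorem 4 provides an unbiased $\hat R^m$ with $\mathbb E\|(\hat R^m-R^m)^\top\lambda\|^2\le\|\lambda\|^2$, at a cost of $C(1+|\tau|)^8\log^2(2n)$ passes.

**Logarithm of the weights.** We have $\log(1+\mathrm i\sigma s)=s(\mathrm i\sigma+\tilde\chi_\sigma(s))$. Hence $\Lambda_v^m=e^{X_v}$, where
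$$X_v=\mathrm i(Y^\top\zeta)_v+\sum_wy_{wv}h_{wv},$$
$$\zeta_w=\tau_w^m(x_w-p_w),\qquad h_{wv}=\mathrm i\tau_w^mq_{wv}+(1+q_{wv})\,\tilde\chi_{\tau_w^m}(r_{wv}).$$
The matrix $(1+|\tau|)^{-4}h$ is admissible. Take independent sketches of accuracy $1$ of $Y$, $y$ and this matrix, and undo the scaling to obtain $\hat Y,\hat y,\hat h$. With an independent standard Gaussian vector $\gamma$, set
$$\hat X_v=\mathrm i(\hat Y^\top\zeta)_v+(\hat y^\top\gamma)_v(\hat h^\top\gamma)_v .$$
This is unbiased for $X_v$, and all coordinates together cost $C\log^2(2n)$ passes. Given $x,x',\tau,t$, the second term has second moment at most
$$3\,\mathbb E\|\hat ye_v\|^2\;\mathbb E\|\hat he_v\|^2\le C(1+|\tau|)^8 .$$

For the first term, let $\xi_l=(x_w-p_w)_{w\in\mathcal S_l}$. Let $\Sigma_{vl}$ be the second moment matrix, over the sketch, of the part of $\hat Ye_v$ belonging to level $l$. Its trace is at most a constant $C_0$. The part of the network feeding these rows depends only on earlier levels, so $\Sigma_{vl}$ is $\mathcal F_{l-1}$-measurable by the last assertion of theorem 4.

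Given $\mathcal F_{l-1}$, the blocks of $\xi_l$ are independent and centered. Hoeffding's lemma gives $\mathbb Ee^{\langle\alpha,\xi_l\rangle}\le e^{\|\alpha\|^2/2}$ for every $\alpha$. With $\Sigma=\Sigma_{vl}/(4C_0)$ and a standard Gaussian vector $g$, it follows that
$$\mathbb Ee^{\xi_l^\top\Sigma\xi_l}=\mathbb Ee^{\sqrt2\langle\Sigma^{1/2}g,\xi_l\rangle}\le\mathbb Ee^{g^\top\Sigma g}\le(1-2\operatorname{tr}\Sigma)^{-1/2}\le2 .$$
Thus $\Xi=\max_{v,l}\xi_l^\top\Sigma_{vl}\xi_l/(4C_0)$, a function of $x,x'$ alone, satisfies $\mathbb Ee^\Xi\le2nD\le2n^2$. By Cauchy–Schwarz over the levels, there is a constant $C_1$ such that
$$\mathbb E\big[|\hat X_v|^2\,\big|\,x,x',\tau,t\big]\le C_1D^2(1+|\tau|)^8(1+\Xi).$$

**The weights.** Use (5) with $\mu=C_1D^3(1+|\tau|)^8\log_2(2n^2)$, and put
$$\eta=\frac{1+\Xi}{D\log_2(2n^2)}.$$
Given $x,x',\tau,t$, the Poisson generating function and (1) give
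$$\mathbb E\hat\Lambda_v=e^{X_v}=\Lambda_v^m,\qquad\mathbb E|\hat\Lambda_v|^2=\exp\big(2\operatorname{Re}X_v+\mathbb E|\hat X_v|^2/\mu\big)\le e^{\kappa^2\tau^2+\eta}. \tag{10}$$
Jensen's inequality gives $\mathbb Ee^{D\eta}\le2e$.

**Variance.** Let $A^k$ be given by (2), with fresh independent estimates $\hat\Lambda^m,\hat R^m$ for each pair $(k,m)$. Put $\alpha_k=(\mathbb E[\|A^k\|^2|x,x'])^{1/2}$, so that $\alpha_{D+1}=1$. Conditional independence, (9), (10) and Minkowski's inequality give
$$\alpha_k\le\Big(\mathbb E_\tau\Big[\tau^2e^{\kappa^2+\kappa^2\tau^2+\eta}\big(\beta^2(1+\kappa|\tau|)^2+1\big)\Big]\Big)^{1/2}\sum_{m>k}\alpha_m\le c\beta e^{(\kappa^2+\eta)/2}\sum_{m>k}\alpha_m .$$
The last step uses that $2\kappa\tau$ is standard Gaussian and $\beta,\kappa\ge1$. Hence
$$\sum_k\alpha_k\le\big(1+c\beta e^{\kappa^2/2}\big)^De^{D\eta/2}.$$
Squaring and taking expectations proves (b).

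**Unbiasedness and cost.** Given $x,x',\tau,t$ and the later advantages, the mean of the computed $A_v$ is the right side of (2). By theorem 3 and backward induction, every $A_v$ is valid. Lemma 1, applied to the score $g(o)=(\partial a_v/\partial\theta)^\top(o-p_v)$, now gives
$$\mathbb E\hat G=\mathbb E\Big[\frac{\partial f}{\partial\theta}+f\sum_v\frac{\partial\log p_v(x_v|x)}{\partial\theta}\Big]=\frac{d\mathcal J}{d\theta},$$
which is (a). There are at most $D^2$ pairs $(k,m)$. Each has expected cost $CD^3\log^3(2n)$ passes, because $\mathbb E(1+|\tau|)^8\le c$. This proves (c). ∎

### A.5 Proof of theorem 2

Let $y_v$ be the first coordinate of $x_v$. Fix smooth functions with bounded derivatives as follows:

- $\chi_0$ equals $-1$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$;
- $\chi_1$ takes values in $[0,1]$, equals $1$ on $[\frac13,\frac23]$, and vanishes outside $(0,1)$;
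- $\chi_2$ takes values in $[0,1]$, equals $1$ at $0$, and vanishes on $[1,\infty)$.

For $\alpha$ uniform on the unit sphere of $\mathbb R^n$, let
$$f(y)=\chi_2\Big(n^{-1/2}\sum_v\chi_1(y_v)\Big)\,\sin\langle\alpha,\chi_0(y)\rangle .$$
Writing the product as a difference of truncated squares gives a four-layer network with $K$ an absolute constant.

A value query is determined by one linear measurement of $\alpha$. Now consider a query for derivatives. If more than $\sqrt n$ coordinates of $y$ lie in $[\frac13,\frac23]$, then $f$ vanishes near $y$. Otherwise, $f$ near $y$ is determined by $\langle\alpha,\chi_0(y)\rangle$ and the entries of $\alpha$ at those coordinates. So at most $\sqrt n+1$ measurements suffice.

The gradient with respect to the first logit of node $v$ is
$$g_v=\tfrac12\sin\alpha_v\prod_{w\neq v}\cos\alpha_w ,$$
and $\|g\|\le\frac12$. Expanding $\tan$ and $\log\cos$ on $[-1,1]$ gives $\|2\sqrt e\,g-\alpha\|^2\le c\sum_v\alpha_v^4$, whose mean is $O(1/n)$.

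Consider an algorithm that makes at most $n/2$ adaptive linear measurements. We may fix its random seed, orthonormalize the directions, and pad to exactly $\lfloor n/2\rfloor$ measurements. By induction, the unmeasured component of $\alpha$ is rotation invariant in the orthogonal complement of the directions, conditionally on the answers. The answers thus have the law of $\lfloor n/2\rfloor$ fixed coordinates of $\alpha$. The unmeasured component has conditional mean zero and expected squared norm at least $1/2$.

Every estimate of $\alpha$ therefore has mean squared error at least $1/2$. Every estimate of $g$ has mean squared error at least $1/(8e)-o(1)$, which exceeds $1/25$ for large $n$.

Finally, suppose an algorithm achieves error $1/100$ with at most $q$ expected queries. Stop it and output zero if it attempts more than $100q$ queries. By Markov's inequality, its error is then at most $1/100+1/400<1/25$. Hence $100q>n/2$ for value queries, and $100q(\sqrt n+1)>n/2$ for derivative queries. ∎
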